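# A VARIANCE-RATIO CONDITION FOR THE ATTAINABILITY OF OPTIMAL PORTFOLIOS IN GAUSSIAN MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Xu and Zhou showed that an expected utility problem with a lognormal pricing kernel can have a finite value and no optimal solution. The usual remedy is to restrict the utility function. We ask whether serial correlation of returns can do the same work. Our markets have finitely many stocks, a finite horizon, a Brownian filtration and a Gaussian risk premium given by Wiener integrals. They may be incomplete and non-Markovian. Utilities are concave, satisfy the Inada conditions and vanish at zero. Let $\rho\ge1$ be the supremum, over deterministic strategies, of the variance of the gain divided by its quadratic variation. We prove that if $\rho>1$, then every well-posed problem has an optimal solution. Moreover, for each $p>1/\rho$ all value functions satisfy $V(sa)\le Cs^pV(a)$ for $s\ge1$, with $C$ independent of the utility, and this fails for $p<1/\rho$. For $\rho=1$ we determine when non-attainability occurs in complete markets and in the Kim–Omberg model.

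## 1. Introduction

Let $\Xi$ be a set of strictly positive random variables and let $a>0$. We study the problem

$$
\begin{array}{ll}\text{Maximize}&Eu(X)\\ \text{subject to}&X\ge0,\quad E[X\xi]\le a\ \text{ for all }\xi\in\Xi.\end{array}\tag{1.1}
$$

A *utility function* is a continuous, strictly increasing, strictly concave function $u$ on $[0,\infty)$, twice differentiable on $(0,\infty)$, with $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$. Write

$$I=(u')^{-1},\qquad \tilde u(y)=\sup_{x\ge0}\,(u(x)-xy)=\int_y^\infty I(z)\,dz .$$

Let $V(a)$ be the supremum in (1.1). The problem is *well-posed* if $V(a)<\infty$, which by concavity does not depend on $a$. A well-posed problem is *attainable* if it has an optimal solution.

The set $\Xi$ will come from the following market. Let $\omega=(W,B)$ be an $m$-dimensional Brownian motion on $[0,T]$ with its augmented filtration, where $W$ has dimension $d$ and $1\le d\le m$. The interest rate is zero. The $d$ stocks have cumulative returns, normalized by volatility, given by

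$$dR_t=\theta_t\,dt+dW_t,\qquad \theta_t=\mu_t+\int_0^tK(t,s)\,d\omega_s .\tag{1.2}$$

Here the vector $\mu$ and the $d\times m$ matrix $K$ are deterministic, and square-integrable on $[0,T]$ and on $\{s<t\le T\}$ respectively. We call (1.2) a *Gaussian market*. Its *pricing kernels* are

$$\xi^\nu=\exp\Big(-\int_0^T\theta\cdot dW-\int_0^T\nu\cdot dB-\frac12\int_0^T(|\theta|^2+|\nu|^2)\,dt\Big),$$

where $\nu$ is predictable with $\int_0^T|\nu|^2dt<\infty$ a.s. From now on $\Xi$ is the set of these kernels. It is convex by Itô's formula, and $E\xi\le1$ for all $\xi\in\Xi$.

The stochastic exponential of a Gaussian integrand with square-integrable second moments in the sense $E\int_0^T|\cdot|^2dt<\infty$ is a martingale, because Novikov's condition holds on each interval of a fine partition. So an equivalent martingale measure exists, and by the superhedging theorem (1.1) is the problem of optimal investment with initial wealth $a$. The market is complete when $m=d$.

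We use the following known result.

**Theorem 1.1** (Kramkov and Schachermayer).

(i) $V(a)=\inf\{E\tilde u(\lambda\xi)+\lambda a:\ \lambda>0,\ \xi\in\Xi\}$.

(ii) Suppose $V$ is finite and $V(a)/a\to0$ as $a\to\infty$. Then $V$ is continuously differentiable, and (1.1) has a unique optimal solution for every $a>0$. It has the form $X^*=I(\lambda\xi)$ with $\lambda>0$, $\xi\in\Xi$ and $E[X^*\xi]=a$.

These are Theorem 2.1 of Kramkov and Schachermayer (1999) and Theorem 2 of Kramkov and Schachermayer (2003), which are stated for supermartingale deflators. Any such deflator becomes strictly positive after a small multiple of $\xi^0$ is added. A strictly positive one is dominated by an element of $\Xi$, by Proposition 3.2 of Larsen and Žitković (2007) applied to each stock. This gives the form above.

Well-posedness alone does not give attainability. Jin, Xu and Zhou (2008, Examples 2.3 and 3.1) constructed a well-posed problem without a solution for a lognormal kernel, that is, for $K=0$ and $\mu\ne0$. The known ways to exclude this are of three kinds.

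- *Conditions on the utility.* It suffices that relative risk aversion stay away from zero at infinity (Jin, Xu and Zhou, Theorem 5.4, for one kernel). More generally, it suffices that $\limsup_{x\to\infty} xu'(x)/u(x)<1$ (Kramkov and Schachermayer, 1999).
- *Joint conditions.* It suffices that the dual value be finite everywhere (Kramkov and Schachermayer, 2003; Mostovyi, 2015). For one kernel, Liang, Liu and Zhang (2021) extend the analysis through Lagrange multipliers to non-concave and state-dependent utilities.
- *Conditions on the market.* It suffices that the kernel be bounded away from zero (Jin, Xu and Zhou, Theorem 5.1). In such a market every problem is well-posed.

None of these says whether a finite value is enough in a market where some problems are ill-posed. Such markets are common: Kim and Omberg (1996) and Korn and Kraft (2004) found infinite values for power utilities in standard models.

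This leads to the following questions. How fast can $V$ grow with the budget when nothing is assumed about $u$ beyond well-posedness? Can the market by itself keep the elasticity of $V$ below one? Which feature of the returns is responsible?

The answers depend on the *variance ratio*

$$\rho=\sup_{\phi\ne0}\ \frac{\operatorname{Var}\int_0^T\phi\cdot dR}{\int_0^T|\phi|^2\,dt},\tag{1.3}$$

where $\phi$ is deterministic and square-integrable. For $d=1$ and $\phi=1$ the quotient is the population form of the statistic of Lo and MacKinlay (1988). Always $\rho\ge1$, and $\rho>1$ means that returns are positively autocorrelated in some direction.

We prove that when $\rho>1$, the sharp growth exponent common to all finite value functions is $1/\rho$, and every well-posed problem is attainable. This holds at every horizon, for any number of stocks and factors, and for any correlation between them.

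In a complete market $-\log\xi$ is a Gaussian quadratic form, and it is classical that the top eigenvalue governs the tail of such a form (Zolotarev, 1961). In an incomplete market the relevant kernel depends on $u$ and need not be of this type. The main work is therefore an estimate that holds for all kernels at once.

Section 2 describes the variance ratio. Section 3 proves the estimate, and Section 4 applies it to (1.1). Section 5 treats $\rho=1$ in complete markets and gives a full classification for the Kim–Omberg model.

## 2. The Variance Ratio

Let $H=L^2([0,T];\mathbb R^m)$. Split $h\in H$ as $(h_1,h_2)$ according to $(W,B)$, and write $\omega[h]=\int_0^Th\cdot d\omega$. All $L^2$ inner products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Define

$$(Kh)_t=\int_0^tK(t,s)h_s\,ds,\qquad Gh=h_1+Kh,\qquad A=G^*G-\mathrm{Id}.$$

By the stochastic Fubini theorem,

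$$\int_0^T\phi\cdot dR=\langle\mu,\phi\rangle+\omega[G^*\phi].\tag{2.1}$$

Hence $\rho=\|G\|^2$, and $\alpha:=\rho-1$ is the top of the spectrum of $A$. Also

$$\langle h,Ah\rangle=\langle h,Qh\rangle-\|h_2\|^2,\qquad \langle h,Qh\rangle:=2\langle Kh,h_1\rangle+\|Kh\|^2,\tag{2.2}$$

where $Q$ is symmetric and Hilbert–Schmidt. By Weyl's theorem, the essential spectrum of $A$ contains $0$ and lies in $\{0,-1\}$. So $\alpha\ge0$.

If $\alpha>0$, then $\alpha$ is an eigenvalue with a finite-dimensional eigenspace $H_0$. The top $\alpha'$ of the spectrum of $A$ on $H_0^\perp$ then satisfies $0\le\alpha'<\alpha$.

**Example 2.1.** Suppose $\theta$ is driven by $B$ alone. Then $\rho=1+\|K\|^2$, with the operator norm. So $\rho>1$ whenever $\theta$ is random. This covers fractional as well as Ornstein–Uhlenbeck risk premia.

**Example 2.2.** Take one stock whose constant risk premium is unobserved and has a normal prior with mean $\mu_0\ne0$ and variance $v$. In terms of the innovation process, this is (1.2) with $m=d=1$, $\mu=\mu_0$ and $K(t,s)=v/(1+vs)$. The variance in (1.3) equals $\|\phi\|^2+v(\int\phi)^2$, so $\rho=1+vT$. At $v=0$ we have the lognormal market in which attainability can fail. Theorem 4.1 will show that it cannot fail for any $v>0$.

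## 3. Lower Tails of Pricing Kernels

We begin with the effect of an adapted Cameron–Martin shift on an arbitrary kernel.

**Lemma 3.1.** Let $h\in H$ vanish on $[0,t_0]$, and let $\varepsilon$ be bounded and $\mathcal F_{t_0}$-measurable. Put

$$L=\exp\big(-\varepsilon\,\omega[h]-\tfrac12\varepsilon^2\|h\|^2\big),\qquad \Gamma=\varepsilon\big(\omega[Ah]+\langle\mu,Gh\rangle\big)+\tfrac12\varepsilon^2\langle h,Ah\rangle .$$

For every $\xi\in\Xi$ there is $\hat\xi\in\Xi$ such that

$$E\big[L\,\mathbf 1\{e^{-\Gamma}\hat\xi\le x\}\big]=P(\xi\le x)\qquad\text{for all }x>0.$$

*Proof:* By Girsanov's theorem, $\omega'=(W',B')=\omega+\varepsilon\int_0^\cdot h\,dt$ is a Brownian motion under $dP'=L\,dP$.

Write $\xi=\xi^\nu$ and regard $\nu$ as a predictable functional of the path. Let $\theta',\nu',\xi'$ be obtained from $\theta,\nu,\xi$ by substituting $\omega'$ for $\omega$. The law of $\xi'$ under $P'$ is the law of $\xi$ under $P$, and $\theta'=\theta+\varepsilon Kh$.

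Set $\hat\nu=\nu'+\varepsilon h_2$. Since $Gh$ also vanishes on $[0,t_0]$, expanding gives

$$
\begin{aligned}
\int\theta'\cdot dW'+\tfrac12\|\theta'\|^2&=\int\theta\cdot dW+\tfrac12\|\theta\|^2+\varepsilon\int Gh\cdot dR-\varepsilon\int h_1\cdot dW+\tfrac12\varepsilon^2\big(\|Gh\|^2-\|h_1\|^2\big),\\
\int\nu'\cdot dB'+\tfrac12\|\nu'\|^2&=\int\hat\nu\cdot dB+\tfrac12\|\hat\nu\|^2-\varepsilon\int h_2\cdot dB-\tfrac12\varepsilon^2\|h_2\|^2 .
\end{aligned}
$$

Add the two lines and use (2.1). The result is $\xi'=e^{-\Gamma}\xi^{\hat\nu}$, so we may take $\hat\xi=\xi^{\hat\nu}$. $\square$

A large deterministic shift shows that no kernel has a thin lower tail.

**Lemma 3.2.** Suppose $\alpha>0$ and $n>1/\alpha$. There is $x_0>0$ such that $P(\xi\le x)\ge x^n$ for all $\xi\in\Xi$ and $0<x\le x_0$.

*Proof:* Apply Lemma 3.1 with $t_0=0$, a unit vector $h\in H_0$ and a constant $\varepsilon>0$. By the inequalities of Markov and Chebyshev, the event $\{\hat\xi\le2,\ |\omega[h]|\le2\}$ has probability at least $1/4$. On this event

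$$\Gamma\ge\alpha\varepsilon^2/2-c\varepsilon,\qquad L\ge e^{-2\varepsilon-\varepsilon^2/2},$$

where $c=2\alpha+|\langle\mu,Gh\rangle|$. Therefore

$$P\big(\xi\le2e^{c\varepsilon-\alpha\varepsilon^2/2}\big)\ge\tfrac14e^{-2\varepsilon-\varepsilon^2/2}\qquad\text{for all }\xi\in\Xi .$$

As $\varepsilon\to\infty$, the level on the left tends continuously to $0$. The logarithm of the right side, divided by the logarithm of that level, tends to $1/\alpha<n$. $\square$

Next we construct a kernel whose tail is nearly as thin as Lemma 3.2 allows. For a symmetric finite-rank operator $\Psi$ on $H$, with orthonormal eigenvectors $f_j$ and eigenvalues $\psi_j$, write $\Psi[\omega]=\sum_j\psi_j\,\omega[f_j]^2$.

**Lemma 3.3.** Let $n>0$. Suppose that for some $c\in[0,1)$,

$$n\langle h,(A+\Psi)h\rangle\le c\|h\|^2\qquad\text{for all }h\in H.$$

Then some $\xi^*\in\Xi$ satisfies $E\big[(\xi^*)^{-n}e^{n\Psi[\omega]/2}\big]<\infty$.

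*Proof:* For an integer $N\geq1$ put

$$Y_t=N\int_0^te^{-N(t-s)}dB_s,\qquad (S_Nf)_t=N\int_0^te^{-N(t-s)}f_s\,ds .$$

When $m=d$, these terms are absent. Since $dY=N(dB-Y\,dt)$, Itô's formula gives

$$-\int Y\cdot dB+\tfrac12\|Y\|^2=-\tfrac12\|Y\|^2-\frac{|Y_T|^2}{2N}+\frac{N(m-d)T}2 .$$

So for $\xi^*=\xi^{-Y}$, the variable $-\log\xi^*+\frac12\Psi[\omega]$ is at most a constant plus

$$U_N=\int\theta\cdot dW+\tfrac12\|\theta\|^2-\tfrac12\|Y\|^2+\tfrac12\Psi[\omega].$$

This variable lies in the Wiener chaoses of order at most two. Its second-order part corresponds to the quadratic form $\frac12\langle h,A_Nh\rangle$, where $A_N$ is the Hilbert–Schmidt operator given by

$$\langle h,A_Nh\rangle=\langle h,(Q+\Psi)h\rangle-\|S_Nh_2\|^2 .$$

Diagonalizing $A_N$ (Janson, 1997, Chapter 6), we obtain

$$U_N=EU_N+\sum_j\big(b_jg_j+\tfrac12\alpha_j(g_j^2-1)\big).$$

Here the $g_j$ are independent standard normal variables, the $\alpha_j$ are the eigenvalues of $A_N$, and $\sum_j(b_j^2+\alpha_j^2)<\infty$. Hence $Ee^{nU_N}<\infty$ provided $n\sup_j\alpha_j<1$.

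Suppose this proviso fails for every $N$. Then there are unit vectors $h^N$ with $n\langle h^N,A_Nh^N\rangle\ge(1+c)/2$. Along a subsequence, $h^N$ converges weakly to some $h$ with $\|h\|\le1$. Since $S_N^*\to\mathrm{Id}$ strongly, $S_Nh_2^N$ converges weakly to $h_2$. Compactness of $Q+\Psi$, weak lower semicontinuity of the norm, and (2.2) now give

$$(1+c)/2\le n\langle h,(A+\Psi)h\rangle\le c,$$

a contradiction. $\square$

The main estimate combines the three lemmas. Paths that are large and nearly parallel to $H_0$ reveal their size before time $T$, so a small adapted shift can be tuned to them. The other paths turn out to be negligible.

**Proposition 3.1.** Suppose $\alpha>0$ and $n>1/\alpha$. There is $C\ge1$ with the following property. For every $M\ge1$ and $\xi\in\Xi$ there is $\xi'\in\Xi$ such that

$$P(\xi'\le Mx)\le CM^nP(\xi\le x)\qquad\text{for all }x>0.\tag{3.1}$$

*Proof:* Choose $\eta\in(0,1)$ so that

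$$n_1:=\frac{1+\eta}{(1-\eta)\alpha}<n.$$

*Step 1: a finite family of cones.* For a unit vector $e\in H_0$, choose $t_e$ with $0<\int_0^{t_e}|e|^2dt<1$. Put $g=e\mathbf 1_{[0,t_e]}$ and $h=e-g$. The linear forms

$$\ell_0(f)=\frac{\langle g,f\rangle}{\|g\|^2},\qquad \ell_1(f)=\frac{\langle h,f\rangle}{\|h\|^2},\qquad \ell_2(f)=\frac{\langle Ah,f\rangle}{\alpha\|h\|^2}$$

all equal $1$ at $f=e$. For $\ell_2$ this follows from $Ae=\alpha e$. So $e$ belongs to the open cone

$$\mathcal U_e=\big\{f\in H:\ \ell_0(f)>\tfrac12\|f\|,\ \ \ell_1(f)<(1+\eta)\ell_0(f),\ \ \ell_2(f)>(1-\eta)\ell_0(f)\big\}.$$

Finitely many of these cones, say $\mathcal U_1,\dots,\mathcal U_J$, cover the unit sphere of $H_0$. Denote their data by $t_i,g^i,h^i,\ell^i_0$.

Let $\Pi_0$ be the orthogonal projection onto $H_0$. The union of the cones contains a uniform neighbourhood of that compact sphere. Hence there is $\delta>0$ such that

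$$f\ne0,\quad\|f-\Pi_0f\|\le\delta\|\Pi_0f\|\quad\Longrightarrow\quad f\in\mathcal U_1\cup\dots\cup\mathcal U_J .\tag{3.2}$$

Let $H_1$ be the finite-dimensional space spanned by $H_0$ and all the vectors $g^i,h^i,Ah^i$, and let $\Pi_1$ be the orthogonal projection onto it. Define the $H_1$-valued Gaussian vector $Z$ by $\langle f,Z\rangle=\omega[f]$ for $f\in H_1$. For $r>0$ set

$$\Omega_i=\{Z\in\mathcal U_i,\ \|Z\|\ge r\},\qquad\Omega_0=\Omega\setminus(\Omega_1\cup\dots\cup\Omega_J).$$

*Step 2: the set $\Omega_0$.* Put $\tau=(\alpha-\alpha')/2$ and

$$\Psi=\tau(\Pi_1-\Pi_0-\delta^2\Pi_0).$$

Both $A$ and $\Psi$ leave $H_0$ and $H_0^\perp$ invariant. So the spectrum of $A+\Psi$ is bounded above by $\max(\alpha-\tau\delta^2,\alpha'+\tau)<\alpha$. Lemma 3.3 therefore applies with some exponent $n_2>1/\alpha$, and gives a kernel $\xi^*$.

By (3.2), on $\Omega_0$ either $\|Z\|<r$ or $\|Z-\Pi_0Z\|>\delta\|\Pi_0Z\|$. In both cases $\Psi[\omega]\ge-\tau\delta^2r^2$. Markov's inequality then yields

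$$P(\{\xi^*\le x\}\cap\Omega_0)\le C_r\,x^{n_2}\qquad\text{for all }x>0.\tag{3.3}$$

*Step 3: one factor $M_0$.* Let $M_0>1$ and $D=\log((J+1)M_0)$. The variable $\ell^i_0(Z)=\omega[g^i]/\|g^i\|^2$ is $\mathcal F_{t_i}$-measurable. Define

$$\varepsilon_i=\frac{D+1}{(1-\eta)\,\alpha\,\|h^i\|^2\,\ell_0^i(Z)}\quad\text{if }\ell^i_0(Z)\ge r/2,\qquad\varepsilon_i=0\quad\text{otherwise}.$$

Let $L_i,\Gamma_i$ be the variables of Lemma 3.1 for $(h^i,\varepsilon_i)$. On $\Omega_i$, the definition of $\mathcal U_i$ gives $\ell_0^i(Z)>r/2$ and

$$\varepsilon_i\,\omega[Ah^i]\ge D+1,\qquad\varepsilon_i\,\omega[h^i]\le n_1(D+1).$$

The other terms in $\Gamma_i$ and $\log L_i$ tend to zero uniformly as $r\to\infty$. So we can fix $r$, depending on $M_0$, such that

$$\Gamma_i\ge D\quad\text{and}\quad L_i\ge e^{-n_1(D+1)-1}\quad\text{on }\Omega_i,\qquad i=1,\dots,J.\tag{3.4}$$

Given $\xi\in\Xi$, let $\hat\xi_1,\dots,\hat\xi_J$ be the kernels provided by Lemma 3.1, and put

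$$\xi'=\frac{\xi^*+\hat\xi_1+\dots+\hat\xi_J}{J+1}\in\Xi .$$

If $\xi'\le M_0x$, then each of $\xi^*,\hat\xi_1,\dots,\hat\xi_J$ is at most $e^Dx$. Using (3.4) and Lemma 3.1 on each $\Omega_i$, and (3.3) on $\Omega_0$, we get

$$P(\xi'\le M_0x)\le Je^{n_1(D+1)+1}P(\xi\le x)+C_r\,e^{n_2D}x^{n_2}.$$

The first coefficient equals $C_0M_0^{n_1}$, where $C_0$ does not depend on $M_0$. Fix $M_0$ so large that $C_0M_0^{n_1}+1\le M_0^n$.

Now apply Lemma 3.2 with an exponent in $(1/\alpha,n_2)$. It gives $x_1>0$, independent of $\xi$, such that the last term is at most $P(\xi\le x)$ for $x\le x_1$. Thus

$$P(\xi'\le M_0x)\le M_0^n\,P(\xi\le x)\qquad\text{for }0<x\le x_1 .\tag{3.5}$$

*Step 4: iteration.* Put $\xi_0=\xi$, and obtain $\xi_{j+1}$ from $\xi_j$ by Step 3. By Lemma 3.2, $c_1:=\inf_{\zeta\in\Xi}P(\zeta\le x_1)>0$. We claim that for all $k\ge0$ and $x>0$,

$$P(\xi_k\le M_0^kx)\le c_1^{-1}M_0^{kn}P(\xi\le x).$$

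If $M_0^jx\le x_1$ for all $j<k$, this follows by applying (3.5) $k$ times. Otherwise let $j<k$ be the first index with $M_0^jx>x_1$. Then

$$c_1\le P(\xi_j\le M_0^jx)\le M_0^{jn}P(\xi\le x),$$

so the right side of the claim is at least $1$.

Finally, choose $k$ with $M\le M_0^k<M_0M$. Then (3.1) holds with $\xi'=\xi_k$ and $C=M_0^n/c_1$. $\square$

## 4. Optimal Solution When the Variance Ratio Exceeds One

We can now answer the questions of the introduction.

**Theorem 4.1.** Consider a Gaussian market with $\rho>1$.

(i) For every $p>1/\rho$ there is a constant $C$, depending only on the market and on $p$, such that for every utility function

$$V(sa)\le Cs^pV(a)\qquad\text{for all }a>0,\ s\ge1.$$

(ii) For $p<1/\rho$ there is no such constant.

(iii) If (1.1) is well-posed, then it has a unique optimal solution for every $a>0$. The solution is $X^*=I(\lambda\xi)$ for some $\lambda>0$ and $\xi\in\Xi$ with $E[X^*\xi]=a$.

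(iv) There is $p_0<1$, depending only on the market, such that $aV'(a)\le p_0V(a)$ for every well-posed problem and every $a>0$.

*Proof:* (i) We may assume $p<1$. Put $n=p/(1-p)$, so that $n>1/\alpha$.

Fix $\lambda>0$ and $\xi\in\Xi$, and take $\xi'$ from Proposition 3.1 with $M=s^{1-p}$. Since $\tilde u(y)=\int_y^\infty I$, Tonelli's theorem gives

$$E\tilde u(\lambda\xi'/M)=\int_0^\infty I(y)\,P(\xi'\le My/\lambda)\,dy\le CM^nE\tilde u(\lambda\xi).$$

Now $M^n=s/M=s^p$ and $C\ge1$. So Theorem 1.1(i) yields

$$V(sa)\le E\tilde u(\lambda\xi'/M)+\lambda sa/M\le Cs^p\big(E\tilde u(\lambda\xi)+\lambda a\big).$$

Take the infimum over $\lambda$ and $\xi$.

(ii) Choose $q>0$ with $p<q<1/\rho$, and let $u(x)=x^q$. Then $\tilde u(y)$ is a multiple of $y^{-n}$, where $n=q/(1-q)<1/\alpha$. By Lemma 3.3 with $\Psi=0$, the problem is well-posed. By homogeneity, $V(sa)=s^qV(a)$.

(iii) Part (i) with $p<1$ gives $V(a)/a\to0$. Apply Theorem 1.1(ii).

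(iv) Fix $p\in(1/\rho,1)$, and then $s>1$ with $Cs^p<s$. By (i) and concavity,

$$\frac{V(a)}{Cs^p}\le V(a/s)\le V(a)-\Big(1-\frac1s\Big)aV'(a).$$

So we may take $p_0=\big(1-1/(Cs^p)\big)/(1-1/s)$, which is less than $1$. $\square$

**Remark 4.1.** Suppose $u(x)=O(x^q)$ at infinity for some $q<1/\rho$. Then attainability already follows from Lemma 3.3 and Theorem 1.1. The substance of (iii) lies with utilities of critical growth and irregular shape, for which comparison with a power gives nothing. Parts (i) and (iv) are uniform over all utilities. In particular, the value function satisfies the asymptotic elasticity condition even when $u$ does not.

## 5. Non-Attainability When the Variance Ratio Equals One

If $\rho=1$, Lemma 3.3 with $\Psi=0$ applies for every $n$. So every power utility is well-posed, and no exponent $p<1$ is common to all value functions.

For complete Gaussian markets, it follows that the situation found by Jin, Xu and Zhou is the only one in which attainability can fail.

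**Corollary 5.1.** Let $m=d$, and let $\xi$ be the pricing kernel. There is a well-posed, non-attainable problem if and only if $\rho=1$ and $\operatorname{ess\,inf}\xi=0$.

*Proof:* If $\rho>1$, apply Theorem 4.1. If $\operatorname{ess\,inf}\xi>0$, apply Theorem 5.1 of Jin, Xu and Zhou (2008).

In the remaining case all negative moments of $\xi$ are finite. They are log-convex in the order, so $E\xi^{-n}/E\xi^{-(n-1)}$ increases to $\operatorname{ess\,sup}\xi^{-1}=\infty$. These are the hypotheses under which Examples 2.3 and 3.1 of that paper produce a well-posed problem without a solution. $\square$

We turn to the model of Kim and Omberg (1996), in which $d=1$, $m=2$ and

$$d\theta_t=(b-\kappa\theta_t)\,dt+\beta\,dW_t+\gamma\,dB_t,\qquad\kappa\ge0,\quad\sigma^2:=\beta^2+\gamma^2>0.$$

The initial value $\theta_0$ is deterministic. This is (1.2) with $\mu_t=E\theta_t$ and $K(t,s)=e^{-\kappa(t-s)}(\beta,\gamma)$. Set

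$$\Delta=\sigma^2+2\kappa\beta .$$

We shall need the inequality of Simons (1972), in the following form. Let $(F_j)$ be a uniformly bounded sequence of real functions on a set. Suppose that $\sum_jt_jF_j$ attains its supremum whenever $t_j\ge0$ and $\sum_jt_j=1$. Then

$$\sup_X\,\limsup_jF_j(X)\ \ge\ \inf\Big\{\sup_XF(X):\ F\in\operatorname{conv}\{F_j\}\Big\}.\tag{5.1}$$

This inequality gives a standard proof of James' theorem. Jouini, Schachermayer and Touzi (2006) used a theorem of James type to study attainment for risk measures.

**Theorem 5.1.** In the Kim–Omberg model, the following hold for every horizon $T$ and every $\theta_0$.

(i) If $\Delta>0$, then $\rho>1$, and every well-posed problem is attainable.

(ii) If $\Delta<0$, or if $\Delta=b=0$, then every problem is well-posed and attainable.

(iii) If $\Delta=0$ and $b\ne0$, then for each $a>0$ there is a utility function for which (1.1) is well-posed and has no optimal solution.

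*Proof:* (i) Put $\psi_s=\int_s^Te^{-\kappa(t-s)}\phi_t\,dt$. Then $\phi=\kappa\psi-\dot\psi$ and $G^*\phi=(\phi+\beta\psi,\gamma\psi)$. Integration by parts gives

$$\|G^*\phi\|^2-\|\phi\|^2=\Delta\|\psi\|^2+\beta\psi_0^2 .$$

If $\Delta>0$, any smooth nonzero $\psi$ vanishing at $0$ and $T$ shows that $\rho>1$. Theorem 4.1 then applies. If $\Delta\le0$, then $\beta<0$, and the same identity shows that $\rho=1$.

(ii) Assume $\Delta\le0$. Put $c=\gamma/\beta$ and $dB^*=dB+c\theta\,dt$. Writing $\nu=c\theta+\chi$ and applying Itô's formula to $\theta^2$, we obtain

$$-\log\xi^\nu=\frac{\theta_T^2-\theta_0^2-\sigma^2T}{2\beta}-\frac b\beta\int\theta\,dt+\frac\Delta{2\beta^2}\|\theta\|^2+\int\chi\,dB^*+\frac12\|\chi\|^2 .\tag{5.2}$$

Take $\chi=0$. Under the hypotheses of (ii), the right side is bounded above by a constant, so $\xi^\nu\ge\epsilon$ for some $\epsilon>0$. Hence $V(a)\le\tilde u(\lambda\epsilon)+\lambda a$ for every $\lambda>0$, and Theorem 1.1(ii) applies.

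(iii) We first show that there are $\Sigma>0$, $C>1$ and $\xi^*\in\Xi$ such that, for all integers $n\ge1$,

$$C^{-n}e^{n^2\Sigma/2}\le\inf_{\xi\in\Xi}E\xi^{-n}\le E(\xi^*)^{-n}\le C^ne^{n^2\Sigma/2}.\tag{5.3}$$

With $\kappa'=\kappa+c\gamma$ we have

$$d\theta=(b-\kappa'\theta)\,dt+\beta\,dW+\gamma\,dB^*.$$

Let $y$ solve $\ddot y-(\kappa'^2+\gamma^2)y=b\beta$ with $y_0=y_T=0$, and put $\varphi=(\dot y+\kappa'y)/\beta$. Since $b\beta\ne0$, neither $y$ nor $\varphi$ vanishes identically. The equation for $y$ can be written

$$-b/\beta=c^2y-(\dot\varphi-\kappa'\varphi)/\beta .$$

Multiply it by $y$, and then by $\theta$, and integrate by parts. This gives

$$-\frac b\beta\int y\,dt=\|\varphi\|^2+c^2\|y\|^2=:\Sigma>0,\tag{5.4}$$

$$-\frac b\beta\int\theta\,dt=c^2\int y\theta\,dt-\frac{\varphi_T\theta_T}\beta+\int\varphi\,dW+c\int\varphi\,dB^*+\text{const}.\tag{5.5}$$

Let $\xi^*$ be the kernel with $\chi=-c(\varphi+y)$. By (5.2) and (5.5),

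$$-\log\xi^*=\frac{\theta_T^2-2\varphi_T\theta_T}{2\beta}+\int\varphi\,dW-c\int y\,dB+\text{const}.$$

The first term is bounded above because $\beta<0$. The two integrals together form a centred normal variable with variance $\Sigma$. This proves the upper bound in (5.3).

For the lower bound, define $P_n$ by the stochastic exponential of $n\int\varphi\,dW-c\int\theta\,dB$. Under $P_n$, the processes $W-n\int\varphi\,dt$ and $B^*$ are independent Brownian motions. Hence $\theta-ny$ is a Gaussian process whose law does not depend on $n$. It follows that

$$E_n\log\frac{dP_n}{dP}=\tfrac12E_n\big[n^2\|\varphi\|^2+c^2\|\theta\|^2\big]=\tfrac12n^2\Sigma+O(n).$$

The last two terms of (5.2) are minus the logarithm of a positive $P_n$-supermartingale starting at $1$. So their $P_n$-expectation lies in $[0,\infty]$. Using $y_T=0$ and (5.4), we get $E_n[-\log\xi]\ge n\Sigma-O(1)$, uniformly in $\xi\in\Xi$. Jensen's inequality now gives

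$$\log E\xi^{-n}\ge nE_n[-\log\xi]-E_n\log\frac{dP_n}{dP}\ge\tfrac12n^2\Sigma-O(n),$$

which completes the proof of (5.3).

Following the power series construction of Jin, Xu and Zhou (2008, Example 2.3), let $u$ be the utility function with

$$\tilde u(z)=\sum_{n\ge1}e^{-n^2\Sigma/2}z^{-n}.$$

By (5.3), $E\tilde u(\lambda\xi^*)<\infty$ for $\lambda>C$, whereas $E\tilde u(\lambda\xi)=\infty$ for all $\xi\in\Xi$ when $\lambda\le1/C$. By Theorem 1.1(i),

$$x/C\le V(x)<\infty\qquad\text{for all }x>0.$$

In particular, $u$ is unbounded.

Fix $a>0$, and choose $\delta>0$ with $\delta V(a)<a/C$. On the feasible set of (1.1), define

$$F_j(X)=Ew_j(X),\qquad w_j(x)=\delta u(x)+\int_0^x\frac{u'(z)}{1+ju'(z)}\,dz .$$

Every countable convex combination of the $w_j$ is a utility function bounded by $(1+\delta)u$, so its problem is well-posed. By dominated convergence, $F_j(X)\to\delta Eu(X)$. The left side of (5.1) therefore equals $\delta V(a)$.

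Now let $w$ be a finite convex combination of the $w_j$, with value function $V_w$. Since $w(x)/u(x)\to1+\delta$ as $x\to\infty$, we have $w\ge u-\text{const}$. So $\liminf_{x\to\infty}V_w(x)/x\ge1/C$. By concavity $V_w(x)/x$ is non-increasing, and hence $V_w(a)\ge a/C$.

Thus the right side of (5.1) is at least $a/C>\delta V(a)$, and (5.1) fails. Consequently some countable convex combination of the $w_j$ has no optimal solution at $a$. $\square$

**Remark 5.1.** When $\kappa>0$, the stationary version of the model has return autocovariance $\frac{\Delta}{2\kappa}e^{-\kappa t}$ at lag $t>0$. So non-attainability requires serially uncorrelated stationary returns, as in the Black–Scholes model. Autocorrelation of either sign, however weak, excludes it.

## 6. Concluding Remarks

In a Gaussian market with $\rho>1$, the same number $1/\rho$ has two roles. It separates the well-posed power utilities from the ill-posed ones, and it bounds the growth exponent of every finite value function. Thus the feature of returns that makes some problems ill-posed also guarantees a solution to all the others. In these markets, checking that the value is finite is enough, and no condition on risk aversion or elasticity is needed.

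When $\rho=1$, we have decided whether non-attainability occurs only for complete markets and for the Kim–Omberg model. General incomplete Gaussian markets with $\rho=1$ remain unclassified. Theorem 4.1 also makes no assertion at the endpoint $p=1/\rho$.
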